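\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\title{\bf A Short Proof of Predictive Consistency for\\ Point Process Partial Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point process partial least squares ($P^3LS$), due to Namdari, Krafty and Manatunga, regresses a scalar on the latent log-intensity of a log-Gaussian Cox process. Its consistency theorem is false as printed, and we give counterexamples that call for three corrections. We then prove the corrected theorem for every bandwidth and every number of components that the original allows. The proof consists of one kernel estimate and one comparison of quadratic criteria. It needs no stochastic expansions and no rate condition on the smallest eigenvalue of the PLS matrix, and it gives convergence in mean square. A separate short argument improves the original convergence rate for any covariance estimators that are as accurate as the original proof asserts.
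\end{abstract}

\noindent{\it Keywords:} Partial least squares; Log-Gaussian Cox process; Functional linear model; Krylov space; Predictive consistency.

\section{Introduction}

Partial least squares (PLS) fits a linear model over a Krylov space built from the covariance of the predictor and its cross-covariance with the response \citep{Wold}. \citet{DH} proved consistency for functional predictors by expanding the estimated basis and coefficients around their population values. \citet{BK} proved consistency of kernel PLS under two stopping rules. \citet{ZL} treated sparsely observed curves by pooling subjects, and \citet{BCT} obtained nearly optimal rates for a variant of functional PLS.

\citet{NKM}, hereafter NKM, carried the method over to log-Gaussian Cox processes \citep{MSW}, where the predictor is a log-intensity seen only through finitely many event times. Their Theorem 1 asserts that the mean squared prediction error tends to zero. Their argument has six steps. The first is referred to \citet{Xu20}, the last to \citet{DH}, and the others are expansions in which the dimension grows with the sample size. We know of no other proof.

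The printed statement is false, so we cannot prove it verbatim. There are three obstacles, and we make one correction for each.
\begin{enumerate}
\item The prediction error is at least the noise variance $\sigma^2$. We prove that it tends to $\sigma^2$, as the supplement of NKM evidently intends.
\item The likelihood estimates of the individual log-intensities need not exist, and consistent substitutes need not exist either. We use a linearized estimate, which gives the correct cross-covariance.
\item The estimated covariance can be indefinite on the Krylov space, and then there is no orthonormal PLS basis. We use the largest number of components, up to the prescribed $p$, for which the fit exists and lies in a slowly growing ball.
\end{enumerate}
The third correction is asymptotically inactive whenever the covariance estimators have the accuracy that NKM claim (Theorem \ref{thm:rate}).

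Our proof is short because it never compares the empirical and population fits in a growing dimension. Krylov spaces are nested, so the final fit has a criterion value no larger than that of the fit with a \emph{fixed} number of components, and in a fixed dimension continuity is enough. The closest earlier argument is that of \citet{BK}, who also use the fact that each fixed dimension is eventually reached. They additionally bound the distance between the two fits at the stopping index, by recursive error monitoring or by matrix perturbation. We replace that step by the standard basic inequality of empirical risk minimization. Stopping at negative curvature or at the boundary of a ball comes from trust region methods \citep{St}.

Section \ref{sec:method} gives the estimator and the theorem, Section \ref{sec:counter} the counterexamples, and Section \ref{sec:disc} the limits of the result. The proofs are in the Supplementary Materials, where Appendix \ref{app:main} alone proves the main theorem.

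\section{Methodology}\label{sec:method}

Let $\I$ be a nondegenerate compact interval. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\I)$, and also $\|\cdot\|$ for operator norms. Let $(X_i,\Phi_i,Y_i)$, $i=0,\dots,n$, be independent copies of $(X,\Phi,Y)$, where $i=1,\dots,n$ is the training sample. Here $X$ is a continuous Gaussian process with mean $\mu$ and covariance $K$; given $X$, the set $\Phi$ is a Poisson process on $\I$ with intensity $e^X$; and
\[
Y=g(X)+\epsilon,\qquad g(x)=a+\ip bx,\qquad b\in L^2(\I).
\]
We assume throughout:
\begin{itemize}
\item[(A1)] $\E(\epsilon\mid X,\Phi)=0$ and $\sigma^2=\E\epsilon^2<\infty$.
\item[(A2)] $\E\{X(s)-X(t)\}^2\le c_0^2(s-t)^2$ for a constant $c_0$.
\item[(A3)] The smoothing kernel $\kappa$ is a continuous symmetric probability density with a finite first absolute moment and an integrable Fourier transform.
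\end{itemize}
NKM assume $\E(\epsilon\mid X)=0$ and leave the joint law of $\epsilon$ and $\Phi$ implicit. Their assumption gives (A1) when $Y$ and $\Phi$ are independent given $X$. Condition (A2) weakens the Lipschitz assumption in their supplement. They do not specify the kernel; (A3) covers the Gaussian, Epanechnikov and triangular kernels.

Regard $K$ as an operator with eigenvalues $\theta_1\ge\theta_2\ge\cdots$ and eigenfunctions $\phi_\ell$. Put $\|u\|_K^2=\ip u{Ku}$ and $r=Kb$, so that $r(t)=\mathrm{Cov}\{X(t),Y\}$. The population PLS coefficient $b_k$ minimizes
\begin{equation}\label{eq:Q}
Q(u)=\ip u{Ku}-2\ip ru=\|u-b\|_K^2-\|b\|_K^2
\end{equation}
over $V_k=\mathrm{span}(r,Kr,\dots,K^{k-1}r)$. For $z\in\mathbb R^k$ let $S_kz=\sum_jz_jK^{j-1}r$. Then
\begin{equation}\label{eq:bk}
b_k=S_kH_k^{-1}S_k^*r,\qquad H_k=S_k^*KS_k=\big[\ip{K^{i+1}b}{K^jb}\big]_{i,j\le k}.
\end{equation}
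Let $\lambda_k$ be the smallest eigenvalue of $H_k$, and let $t_k=\|b_k-b\|_K^2$. The hypotheses of NKM require $\lambda_k>0$ for all $k$, and we assume the same. Equivalently, $b$ has a nonzero projection on infinitely many eigenspaces of $K$.

\subsection{Estimation Procedure}

\subsubsection{Estimation of the Covariance Function}
For a bandwidth $h$, define
\[
w_t(x)=\frac{\kappa\{(t-x)/h\}}{\int_\I\kappa\{(t-y)/h\}\,dy},\qquad L_i(t)=\sum_{x\in\Phi_i}w_t(x).
\]
We keep the estimator $\hat K=\log(\hat A/\hat B)$ of NKM, which builds on \citet{Xu20}:
\[
\hat A(s,t)=\frac1n\sum_{i}\sum_{\substack{x,y\in\Phi_i\\x\ne y}}w_s(x)w_t(y),\qquad
\hat B(s,t)=\frac1{n(n-1)}\sum_{i\ne j}L_i(s)L_j(t).
\]

\subsubsection{Estimation of the Cross-Covariance Function}
Put $\hat\rho=n^{-1}\sum_iL_i$ and $\hat\nu=n^{-1}\sum_iY_iL_i$. NKM estimate $r$ by the sample covariance between the responses and fitted log-intensities $\hat X_i$. They obtain $\hat X_i$ by Poisson regression of binned counts on the first $q$ eigenfunctions of $\hat K$. We take instead $\hat X_i=\log\hat\rho+(L_i-\hat\rho)/\hat\rho$, the linearization of $\log L_i$ at $\hat\rho$. The same sample covariance is then
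\begin{equation}\label{eq:r}
\hat r=\hat\nu/\hat\rho-\bar Y .
\end{equation}
This is an analogue of the spike-triggered average \citep{Ch}; see also \citet{Xu22} on dependence between marks and points. If one of $\hat A,\hat B,\hat\rho$ vanishes somewhere, set $\hat K=0$ and $\hat r=0$.

\subsubsection{Estimation of the Coefficient Function}
Define $\hat Q,\hat V_k,\hat S_k,\hat H_k,\hat b_k$ by substituting $(\hat K,\hat r)$ for $(K,r)$ above. This is the formula for $\hat b_k$ analyzed in the supplement of NKM. If $\hat H_k$ is positive definite, then $\hat b_k$ minimizes $\hat Q(u)=\ip u{\hat Ku}-2\ip{\hat r}u$ over $\hat V_k$.

Given $p$ and a radius $R\ge1$, call $k\le p$ \emph{admissible} if $\hat H_k$ is positive definite and $\|\hat b_k\|\le R$. The index $0$, with $\hat b_0=0$, is always admissible. Let $\hat p$ be the largest admissible index, and put $\hat b=\hat b_{\hat p}$.

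\subsection{Prediction}
As in NKM, the predictor is $\hat Y_0=\bar Y+\ip{X_0-\bar X}{\hat b}$. Their conditions on $h$ and $p$ are
\begin{equation}\label{eq:NKM}
\begin{gathered}
h\to0,\qquad n^{-1/2}h^{-4}\to0,\qquad p\to\infty,\qquad p=O(n^{1/2}h^{-2}),\\
n^{-1/2}h^{-4}\lambda_p^{-1}+n^{-1}h^{-8}\lambda_p^{-3}\to0 .
\end{gathered}
\end{equation}
They also require bins of width $O(n^{-1/2})$ and $\sum_{\ell>q}|\ip{X_i}{\phi_\ell}|=O(n^{-1/2})$. The following theorem asks for less.

\begin{theorem}\label{thm:main}
Let $h\to0$ with $n^{-1/2}h^{-3}=O(1)$, and let $p\to\infty$ at any rate. Take $R\to\infty$ with $R^2h\to0$, for example $R=h^{-1/4}$. Then $\E\{\hat Y_0-g(X_0)\}^2\to0$. Consequently
\[
\E\big[(Y_0-\hat Y_0)^2\,\big|\,X_1,\dots,X_n\big]\to\sigma^2
\]
in $L^1$ and in probability, and the same holds conditionally on the whole training sample.
\end{theorem}

The proof is in Appendix \ref{app:main}.

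\section{Counterexamples}\label{sec:counter}

Each part of the next proposition accounts for one correction. The proofs are in Appendix \ref{app:counter}.

\begin{proposition}\label{prop:counter}
Each of the following occurs under (A1)--(A3) and \eqref{eq:NKM}. In (a) and (b), the conditions of NKM on the bins and on $q$ also hold, almost surely for all large $n$.
\begin{itemize}
\item[(a)] Every predictor based on $X_0$ and the training sample has conditional mean squared error at least $1$.
\item[(b)] Although $\epsilon=0$, with probability tending to one the Poisson likelihood that defines $\hat X_i$ in NKM has no maximizer for some $i\le n$. Moreover, no function of $(\Phi_i,Y_i)_{1\le i\le n}$ estimates $X_1$ consistently.
\item[(c)] With probability tending to one, $\hat H_p$ has a negative eigenvalue. This can happen both when $\hat r$ is given by \eqref{eq:r} and when $\hat r=r$ exactly.
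\end{itemize}
\end{proposition}

In case (c), $\hat Q$ is unbounded below on $\hat V_p$, and the $\hat K$-orthonormal basis that NKM construct by Gram--Schmidt does not exist.

The supplement of NKM also bounds the Lipschitz constant of the paths of $X$ by a fixed number. Adding this to their theorem makes it vacuous. A bounded Gaussian increment is constant, so $K$ would have rank at most one and $\lambda_p$ would vanish for $p\ge2$.

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:main} covers every sequence $(h,p)$ in \eqref{eq:NKM} and needs only two moments of the error. The point process enters only through Proposition \ref{prop:inputs}, so the rest of the proof applies to other indirectly observed predictors. The main text of NKM states the last fitting step as least squares on the true $X_i$. That version is covered at the end of Appendix \ref{app:main}.

The theorem concerns the corrected estimator. We make no claim about least squares on fitted log-intensities, or about the formula for $\hat b_p$ when $\hat H_p$ is indefinite. Like the original, the predictor uses the latent functions $X_0$ and $\bar X$. The theorem therefore says that the regression function is learned, and not that $g(X_0)$ can be recovered from the single pattern $\Phi_0$.

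\newpage
\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}

\noindent Appendix \ref{app:main} proves Theorem \ref{thm:main}. Appendix \ref{app:rate} gives a rate for the fit with all $p$ components, and Appendix \ref{app:counter} proves Proposition \ref{prop:counter}. We write $\Delta=\|\hat K-K\|+\|\hat r-r\|$, and $\|W\|_\pred^2$ for the expectation of $W^2$ given the training sample. The symbol $\lesssim$ hides a deterministic constant that does not depend on $n$.

\section{Asymptotic Analysis}\label{app:main}

We establish, in order, (I) the convergence of $(\hat K,\hat r)$ to $(K,r)$ and (II) the convergence of $\hat b$ to $b$.

\subsection*{I. Convergence of $(\hat K,\hat r)$ to $(K,r)$}

\begin{proposition}\label{prop:inputs}
If $h\to0$ and $n^{-1/2}h^{-3}=O(1)$, then
\[
\E\min\big(1,\ \sup|\hat K-K|+\sup|\hat r-r|\big)=O(h).
\]
In particular, $\E\min(1,\Delta)=O(h)$.
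\end{proposition}

\begin{proof}
\emph{Moments.} For jointly normal $U,V$, we have $\E(Ue^V)=\E(e^V)\{\E U+\mathrm{Cov}(U,V)\}$. This identity, the normal moment generating function and (A1) give
\begin{align*}
\rho(t)&:=\E e^{X(t)}=e^{\mu(t)+K(t,t)/2},\\
A(s,t)&:=\E e^{X(s)+X(t)}=\rho(s)\rho(t)e^{K(s,t)},\\
\nu(t)&:=\E\{Ye^{X(t)}\}=\rho(t)\{\E Y+r(t)\}.
\end{align*}
By (A2) and the Cauchy--Schwarz inequality, $\mu$, $K$ and $r$ are Lipschitz, and hence so are $\rho$, $A$ and $\nu$. By Jensen's inequality $\int_\I e^X$ has all moments, and hence so does $N=\mathrm{card}\,\Phi$.

\emph{Bias.} Campbell's formulas \citep{DV} state that a Poisson process with intensity $\ell$ satisfies $\E\sum_xf(x)=\int f\ell$ and $\E\sum_{x\ne y}f_1(x)f_2(y)=\int f_1\ell\int f_2\ell$. Applying them given $X$, and using (A1), we get
\[
\E\hat\rho(t)=\int_\I w_t\rho,\qquad \E\hat\nu(t)=\int_\I w_t\nu,\qquad
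\E\hat A(s,t)=\iint_{\I^2}w_s(x)w_t(y)A(x,y)\,dx\,dy.
\]
For small $h$, the denominator of $w_t$ is at least $h/3$ for all $t\in\I$. So $w_t$ is a probability density on $\I$ with $\int_\I|x-t|w_t(x)\,dx\lesssim h$, and all three biases are uniformly $O(h)$.

\emph{Fluctuation.} For i.i.d.\ $W_i$ in a Hilbert space, with $M=\E|W|^{3/2}$,
\begin{equation}\label{eq:mean}
\E|\bar W-\E W|\le\min\big\{n^{-1/2}(\E|W|^2)^{1/2},\ n^{-1/3}(M^{1/2}+2M)\big\}.
\end{equation}
The first bound is the variance bound. For the second, apply the first to $W1\{|W|\le n^{2/3}\}$, and note that the remainder has mean norm at most $n^{-1/3}M$.

Following \citet{Pa}, write $\kappa(u)=\int e^{\mathrm i\omega u}\psi(\omega)\,d\omega$ with $\psi$ integrable. With $W_i(\omega)=Y_i\sum_{x\in\Phi_i}e^{-\mathrm i\omega x/h}$,
\[
\sup|\hat\nu-\E\hat\nu|\le\frac3h\int|\bar W(\omega)-\E W(\omega)|\,|\psi(\omega)|\,d\omega .
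\]
Here $|W|\le|Y|N$ and $\E|YN|^{3/2}\le(\E Y^2)^{3/4}(\E N^6)^{1/4}<\infty$. So \eqref{eq:mean} gives $\E\sup|\hat\nu-\E\hat\nu|\lesssim n^{-1/3}h^{-1}$. Replacing $Y_i$ by $1$ gives the same bound for $\hat\rho$. For $\hat A$, expand both kernels and take $W_i(\omega,\omega')=\sum_{x\ne y}e^{-\mathrm i(\omega x+\omega'y)/h}$. Since $|W|\le N^2$, we get $\E\sup|\hat A-\E\hat A|\lesssim n^{-1/2}h^{-2}$. Finally, since $0\le L_i\lesssim N_i/h$, the function
\[
\hat B(s,t)-\hat\rho(s)\hat\rho(t)=n^{-1}\hat B(s,t)-n^{-2}\sum_iL_i(s)L_i(t)
\]
has expected supremum norm $O(n^{-1}h^{-2})$. All these bounds are $O(h)$.

\emph{Ratios.} Let $\Gamma$ be the sum of $|\bar Y-\E Y|$ and the supremum norms of $\hat\rho-\rho$, $\hat\nu-\nu$, $\hat A-A$ and $\hat B-\hat\rho\otimes\hat\rho$. Then $\E\Gamma=O(h)$. We have $K=\log\{A/(\rho\otimes\rho)\}$ and $r=\nu/\rho-\E Y$, where $\rho$ and $A$ are bounded away from zero. Thus $\sup|\hat K-K|+\sup|\hat r-r|\lesssim\Gamma$ when $\Gamma$ is below a fixed positive constant, and otherwise $1\lesssim\Gamma$.
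\end{proof}

\subsection*{II. Convergence of $\hat b$ to $b$}

\begin{proposition}\label{prop:core}
Let $\hat K$ and $\hat r$ be any estimators, with $\hat K$ bounded and self-adjoint. If $p,R\to\infty$ and $R^2\,\E\min(1,\Delta)\to0$, then $\E\|\hat b-b\|_K^2\to0$.
\end{proposition}

\begin{proof}
On the ball $\|u\|\le R$ we have $|\hat Q(u)-Q(u)|\le2R^2\Delta$. If $k$ is admissible, then $\hat b_k\in\hat V_{\hat p}$, so $\hat Q(\hat b)\le\hat Q(\hat b_k)$. Both points lie in the ball, so $Q(\hat b)\le Q(\hat b_k)+4R^2\Delta$. We also always have $\|\hat b-b\|_K^2\lesssim R^2$. By \eqref{eq:Q}, there is therefore a constant $C$ such that
\begin{equation}\label{eq:basic}
\|\hat b-b\|_K^2\le Z+CR^2\min(1,\Delta),\qquad Z=\min_{k\text{ admissible}}\|\hat b_k-b\|_K^2 .
\end{equation}

Fix $m$. Since $H_m$ is positive definite, \eqref{eq:bk} shows that $(\hat H_m,\hat b_m)$ is a continuous function of $(\hat K,\hat r)$ near $(K,r)$. As $\Delta\to0$ in probability, $m$ is admissible with probability tending to one, and $Z\le t_m+o_p(1)$. The index $0$ gives $Z\le\|b\|_K^2$. Bounded convergence now yields $\limsup_n\E Z\le t_m$.

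Finally, $b-(\mathrm{Id}-K/\theta_1)^mb$ belongs to $V_m$. By dominated convergence,
\begin{equation}\label{eq:tm}
t_m\le\sum_\ell\theta_\ell(1-\theta_\ell/\theta_1)^{2m}\ip b{\phi_\ell}^2\to0\qquad(m\to\infty).
\end{equation}
Hence $\E Z\to0$, and \eqref{eq:basic} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\hat Y_0-g(X_0)=\bar\epsilon+\ip{X_0-\bar X}{\hat b-b}$,
\begin{equation}\label{eq:pred}
\|\hat Y_0-g(X_0)\|_\pred\le\|\hat b-b\|_K+|\bar\epsilon|+\|\bar X-\mu\|\,\|\hat b-b\|.
\end{equation}
The first term tends to zero in mean square by Propositions \ref{prop:inputs} and \ref{prop:core}. The other two have mean square $O(R^2/n)=o(1)$. By (A1), $\|Y_0-\hat Y_0\|_\pred^2=\sigma^2+\|\hat Y_0-g(X_0)\|_\pred^2$. Taking expectations given $X_1,\dots,X_n$ preserves convergence in $L^1$.
\end{proof}

\noindent\emph{Remark.} Least squares on the true $X_i$ over $\hat V_k$ amounts to forming $\hat Q$ from the sample covariance $\tilde K$ and the sample cross-covariance $\tilde r$, with $\hat H_k=\hat S_k^*\tilde K\hat S_k$. Add $\|\tilde K-K\|+\|\tilde r-r\|$ to $\Delta$. This term has mean $O(n^{-1/3})=O(h)$ by \eqref{eq:mean}, so the same proof gives Theorem \ref{thm:main} for that version.

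\section{Convergence Rate with All $p$ Components}\label{app:rate}

\begin{theorem}\label{thm:rate}
Let $\hat K$ and $\hat r$ be any estimators, with $\hat K$ bounded and self-adjoint. Suppose that $p,R\to\infty$, that $\Delta=O_p(\delta_n)$, and that $\delta_n=O(\lambda_p^{1+\eta})$ for some $\eta>0$. Then $\Pr(\hat p=p)\to1$, and
\[
\|\hat Y_0-g(X_0)\|_\pred\le t_p^{1/2}+O_p\big(\delta_n\lambda_p^{-(1+\eta)/2}+n^{-1/2}\big)=o_p(1).
\]
\end{theorem}

Steps I and II in the supplement of NKM assert that $\delta_n=n^{-1/2}h^{-2}$. For any estimators with that accuracy, \eqref{eq:NKM} allows $\eta=1/2$. The estimation term is then $n^{-1/2}h^{-2}\lambda_p^{-3/4}$, in place of their $n^{-1/2}h^{-4}\lambda_p^{-1}+n^{-1}h^{-8}\lambda_p^{-3}$. For the estimators of Section \ref{sec:method}, the theorem applies with $\delta_n=h$.

\begin{proof}
We drop the index $p$ from $S$, $H$ and $\lambda$, and write $b_p=S\gamma$. We need two facts about the population fit.

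First, $\lambda^{1/p}\to0$. The coefficient vector of $P(x)=\prod_{j<p}(x-\theta_j)$ has length at least one, and $\|P(K)\|\le\theta_1\cdots\theta_{p-1}$. So $\lambda\le\|P(K)r\|_K^2\le(\theta_1\cdots\theta_{p-1})^2\|r\|_K^2$, and $\theta_j\to0$.

Second, $\|b_p\|\le\|b\|$. This is the shrinkage property of \citet{dJ} and \citet{Go}, and we include a proof. Write $b-b_p=F(K)b$ with $F(x)=1-\sum_j\gamma_jx^j$. The normal equations are $\ip{b-b_p}{K^jb}=0$ for $2\le j\le p+1$. They say that $F$ is orthogonal to all polynomials of degree less than $p$ for the measure with masses $\theta_\ell^2\ip b{\phi_\ell}^2$ at the points $\theta_\ell$. This measure has infinite support in $(0,\infty)$. So $F$ changes sign at $p$ positive points $x_j$, for otherwise $F\prod_j(x-x_j)$ would have constant sign and integral zero. Hence $\gamma_1=\sum_j1/x_j>0$, and
\[
\ip{b-b_p}{b_p}=\gamma_1\ip{b-b_p}{Kb}=\gamma_1t_p\ge0,
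\]
which gives the claim.

Now put $D=\hat S-S$. When $\Delta\le1$, the norms of $K,\hat K,r,\hat r$ are at most $c=1+\theta_1+\|r\|$, and a product of $j$ factors changes by at most $jc^{j-1}\Delta$ when hats are added. So, for some constant $C\ge1$,
\[
\|S\|,\ \|\hat S\|\le C^p,\qquad \|D\|,\ \|\hat H-H\|\le C^p\Delta .
\]
By the first fact, $\lambda\le1$ eventually and $C^{2p}=o(\lambda^{-\eta})$. We may therefore work on the event $C^{2p}\Delta\le\lambda/2$, whose probability tends to one. There $\hat H\succeq H/2$ and $\varrho:=C^p\Delta\lambda^{-1/2}\le1$. Since $\lambda|\gamma|^2\le\|b_p\|_K^2\le\|b\|_K^2$, we have $\|D\gamma\|\lesssim\varrho$. By the second fact, $u=\hat S\gamma=b_p+D\gamma$ satisfies $\|u\|\lesssim1$.

Write $\hat b_p=\hat S(\gamma+z)$ and $s=\|Sz\|_K$, so that $|z|\le s\lambda^{-1/2}$. The empirical and population normal equations give
\begin{align*}
s^2/2\le z'\hat Hz&=\ip{\hat Sz}{\hat r-\hat Ku}\\
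&=\ip{\hat Sz}{\hat r-r-(\hat K-K)u}+\ip{Dz}{r-Ku}-\ip{Sz}{KD\gamma}\lesssim s\varrho .
\end{align*}
Thus $s\lesssim\varrho$ and $\|Dz\|\lesssim\varrho^2$. From $\hat b_p-b_p=Sz+Dz+D\gamma$ we obtain
\[
\|\hat b_p-b_p\|_K\lesssim\varrho,\qquad \|\hat b_p-b_p\|\lesssim C^p\varrho\lambda^{-1/2}\le1 .
\]
So $p$ is admissible for large $n$. Now apply \eqref{eq:pred} and \eqref{eq:tm}, noting that $\varrho=O_p(\delta_n\lambda^{-(1+\eta)/2})$.
\end{proof}

\section{Details of the Counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}(a) and (b)]
On $\I=[0,1]$, with independent standard normal $Z_\ell$, let
\[
X(t)=\sum_{\ell\ge0}2^{-\ell}Z_\ell\cos(\pi\ell t),\qquad b(t)=\sum_{\ell\ge0}2^{-\ell}\cos(\pi\ell t).
\]
Then (A2) holds, every $\lambda_k$ is positive, $K$ is injective, and $K(s,t)\ge2/3$. Take $h=n^{-1/10}$ and let $p\to\infty$ slowly enough for \eqref{eq:NKM}. Use $\lceil n^{1/2}\rceil$ equal bins and $q=\lceil3\log_2n\rceil$. The sum $\sum_{\ell>q}|\ip{X_i}{\phi_\ell}|$ has mean $O(n^{-3})$. By Markov's inequality and the Borel--Cantelli lemma, almost surely it is at most $n^{-1/2}$ for all $i\le n$ once $n$ is large.

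For (a), take $\epsilon$ standard normal and independent of $(X,\Phi)$. Then $\epsilon_0$ is independent of $X_0$ and the training sample, and it adds $1$ to the conditional mean squared error.

For (b), take $\epsilon=0$. By Proposition \ref{prop:inputs}, $\hat K>0$ everywhere with probability tending to one. The Perron--Jentzsch theorem says that a symmetric matrix or continuous symmetric kernel with positive entries has a simple top eigenvalue with a positive eigenvector. So we may take $\hat\phi_1>0$. Also $\Pr(\Phi=\emptyset)=\E\exp(-\int e^X)>0$, so with probability tending to one some $\Phi_i$ is empty. For bins $B_m$ with midpoints $\bar t_m$, its log-likelihood is
\[
-\sum_m|B_m|\exp\Big\{\sum_{\ell\le q}\xi_\ell\hat\phi_\ell(\bar t_m)\Big\}.
\]
This is strictly decreasing in $\xi_1$, so it has no maximizer.

Next, let $X_1'$ be a conditionally independent copy of $X_1$ given $(\Phi_i,Y_i)_{1\le i\le n}$. For any estimator $\tilde X_1$ and any $c>0$,
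\[
\Pr(\|X_1-X_1'\|>2c)\le2\Pr(\|\tilde X_1-X_1\|>c).
\]
The conditional law of $X_1$ depends only on $(\Phi_1,Y_1)$, so the left side does not depend on $n$. By Bayes' formula, this law is absolutely continuous with respect to the Gaussian law of $X_1$ given $\ip b{X_1}$, which has no atoms. Hence the left side is positive for small $c$. The same argument applies to $\|\cdot\|_K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}(c)]
Let $\I=[-1,3]$ and $\kappa(u)=(1-|u|)_+$, and put
\[
K(s,t)=st+f(s)f(t)e^{st},\qquad f(t)=t^3(t-2),\qquad \mu(t)=-K(t,t)/2 .
\]
This is a smooth covariance, and $\rho\equiv1$. The operator $K$ is injective, because $\|u\|_K=0$ forces every moment of $fu$ to vanish. For fixed small $h$, the moment and fluctuation calculations of Proposition \ref{prop:inputs} show that $\hat K$ and the estimator \eqref{eq:r} converge uniformly in probability to
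\[
K_h(s,t)=\log\iint_{\I^2}w_s(x)w_t(y)e^{K(x,y)}\,dx\,dy\qquad\text{and}\qquad (T_hr)(t)=\int_\I w_tr .
\]
Let $U,U'$ be independent with density $\kappa$, and let $v=\E U^2$. As $h\to0$, we have $K_h(2,2)=4+O(h)$ and
\begin{align*}
K_h(0,0)&=\log\E e^{h^2UU'+O(h^6)}=v^2h^4/2+O(h^6),\\
K_h(0,2)&=\log\E e^{2hU+h^2UU'+O(h^4)}=2vh^2+O(h^3).
\end{align*}
Therefore $K_h(0,0)K_h(2,2)-K_h(0,2)^2=-2v^2h^4+O(h^5)$. For $h=1/k$ with $k$ large, the continuous kernel $K_h$ is not positive semidefinite, so it has an eigenfunction $u_k$ with a negative eigenvalue.

The operator $T_h^*$ is injective. Indeed, it is multiplication by a positive function followed by the operator with kernel $\kappa\{(t-x)/h\}$, and the latter is strictly positive because the Fourier transform of $\kappa$ is positive almost everywhere. So the countably many functions $\phi_\ell$, $Ku_k$ and $KT_{1/k}^*u_k$ are nonzero. By Baire's theorem, some $b$ is orthogonal to none of them. For this $b$, every $\lambda_p$ is positive, and $\ip y{u_k}\ne0$ both for $y=r$ and for $y=T_{1/k}r$.

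Fix $k$, put $h=1/k$, and let $y$ be the limit of the chosen $\hat r$. The eigenvalue of $u_k$ is isolated, so its indicator is a uniform limit of polynomials on the spectrum of $K_h$. Hence $\ip{P(K_h)y}{K_hP(K_h)y}<0$ for some polynomial $P$. Choose $p_k>\max(k,\deg P)$. With $(h,p)=(1/k,p_k)$ fixed and $n\to\infty$, the probability that $\hat H_p$ has a negative eigenvalue tends to one. Letting $k=k(n)\to\infty$ slowly enough preserves this limit and ensures \eqref{eq:NKM}.
\end{proof}

Part (c) with $\hat r=r$, together with Theorem \ref{thm:rate}, shows that the bound $\|\hat K-K\|=O_p(n^{-1/2}h^{-2})$ in Step I of NKM can fail. That bound omits the smoothing bias. Part (b) refutes the consistency of the fitted log-intensities asserted in their Step II.

\end{document}
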